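\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}

\title{Aggregations of quadratic inequalities via polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $S$ be the solution set of finitely many strict quadratic inequalities. Blekherman, Dey and Sun proved that, under hidden hyperplane convexity, the convex hull of $S$ is cut out by aggregations whose matrices have at most one negative eigenvalue. We give a short proof that quotes only the separation of a point from an open convex set. Earlier proofs show that an aggregation is valid on the convex hull through the geometry of the double cone that it defines. We check a single inequality on pairs of points of $S$ instead. This inequality is linear in the multipliers, and so it also gives short proofs of their theorems on finitely many aggregations and on closed inequalities.
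\end{abstract}

\maketitle

\section{Introduction}

An \emph{aggregation} of a system of inequalities is a nonnegative linear combination of its members. For a feasible linear system, the Farkas lemma says that aggregations account for all valid linear inequalities. The solution set $S\subseteq\R^n$ of a quadratic system need not be convex, and the corresponding question is whether aggregations describe $\conv(S)$. One asks for a description by \emph{good} aggregations: those that hold on all of $\conv(S)$ and whose matrix has at most one negative eigenvalue.

Y{\i}ld{\i}ran \cite{Y} obtained such a description for two strict inequalities; see \cite{BK,MV} for conic and closed variants. Dey, Mu\~noz and Serrano \cite{DMS} simplified the argument and extended it to three inequalities with a positive definite linear combination. Blekherman, Dey and Sun \cite{BDS} then treated any number of inequalities, under a condition that they named \emph{hidden hyperplane convexity} (HHC). Later, Blekherman and Dunbar \cite{BD} reached further systems of three inequalities by topological methods.

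The simplest earlier proof that we know of is the one in \cite{DMS,BDS}. It separates a point from $\conv(S)$ by a hyperplane, and finds multipliers by a second separation, as in the usual proof of the S-lemma \cite{PT}. It also rests on two auxiliary results. One says that the homogenized hyperplane misses the homogenized set, and is proved with a separate analysis of points at infinity (see \cite[Lemma 5.4]{BDS}, taken from \cite{DMS}). The other is Y{\i}ld{\i}ran's characterization of semi-convex cones (see \cite[Theorem 5.1]{BDS}). It splits the homogenized aggregation into two convex cones, after which one locates $S$ in one of them and dehomogenizes.

We keep the two separations and need neither auxiliary result. The paper makes three contributions.

\begin{itemize}
\item Convex hull from aggregations: We prove the main theorem of \cite{BDS} in half a page. To verify that an aggregation holds on $\conv(S)$, we show that its \emph{bilinear} form is negative on pairs of points of $S$, which takes one substitution. We never have to show that any part of the aggregated set is convex.

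\item Finitely many aggregations: The condition on pairs is linear in the multipliers. As a result, compactness gives the bound $m^2-m$ of \cite{BDS}, without the structure theory of pencils from \cite{Y}.

\item Closed inequalities: The same condition passes to limits. This gives the theorem of \cite{BDS} on closed inequalities, and repairs a step in its original proof.
\end{itemize}

Section~\ref{sec:results} fixes notation and states the theorems, and Section~\ref{sec:conclusion} contains conclusions and questions. The complete proof of the main theorem is in Section~\ref{sec:main}. Sections~\ref{sec:finite} and~\ref{sec:closed} derive the other two theorems from it.

\section{Main Results}\label{sec:results}

\subsection{Notations and preliminaries}

Let $n,m\ge1$ and $[m]=\{1,\dots,m\}$. Inequalities between vectors are meant entrywise. We write $e_i$ for the standard basis vectors, $\Delta=\conv\{e_1,\dots,e_m\}\subseteq\R^m$, and $\hat x=(x,1)\in\R^{n+1}$ for $x\in\R^n$. Fix symmetric matrices $Q_1,\dots,Q_m$ of size $n+1$, put $f_i(x)=\hat x^\top Q_i\hat x$, and let
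\[
S=\{x\in\R^n: f_i(x)<0,\ i\in[m]\},\qquad T=\{x\in\R^n: f_i(x)\le0,\ i\in[m]\}.
\]
Apart from the last item, the following notation is that of \cite{BDS}.

\begin{enumerate}
\item The quadratic map $f^h:\R^{n+1}\to\R^m$ is $f^h(z)=(z^\top Q_1z,\dots,z^\top Q_mz)$.

\item For $\lambda\in\R^m$, put $Q_\lambda=\sum_i\lambda_iQ_i$, $F_\lambda=\sum_i\lambda_if_i$ and $S_\lambda=\{x\in\R^n:F_\lambda(x)<0\}$.

\item The set $\Omega$ of good aggregations consists of the nonzero $\lambda\ge0$ such that $\conv(S)\subseteq S_\lambda$ and $Q_\lambda$ has at most one negative eigenvalue.

\item Symmetric matrices satisfy \emph{PDLC} if some real linear combination of them is positive definite.

\item The \emph{polarization} of $F_\lambda$ is $B_\lambda(u,v)=\hat u^\top Q_\lambda\hat v$. It is affine in each of $u,v\in\R^n$, and $B_\lambda(x,x)=F_\lambda(x)$.
\end{enumerate}

An intersection over an empty index set is $\R^n$. We use the separation theorem in the following form \cite[Theorem 11.2]{R}: \emph{if $C\subseteq\R^d$ is open and convex, $d\ge1$ and $y\notin C$, then some $a\ne0$ satisfies $a^\top(x-y)>0$ for all $x\in C$.}

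\subsection{The convex hull under hidden hyperplane convexity}

\begin{definition}[{\cite[Definition 2.1]{BDS}}]
The map $f^h$ satisfies \emph{HHC} if $f^h(H)$ is convex for each linear subspace $H\subseteq\R^{n+1}$ of dimension $n$.
\end{definition}

\begin{theorem}[{\cite[Theorem 2.9]{BDS}}]\label{thm:main}
If $f^h$ satisfies HHC, then
\[
\conv(S)=\bigcap_{\lambda\in\Omega}S_\lambda .
\]
\end{theorem}

The statement in \cite{BDS} also assumes $n\ge3$, $S\ne\emptyset$ and $\conv(S)\ne\R^n$. These conditions play no part in our proof, which is given in Section~\ref{sec:main}.

The idea is as follows. At a convex combination of points of $S$, the value of $F_\lambda$ is a convex combination of values of $B_\lambda$ on $S\times S$. So it suffices to consider two points $u,v\in S$ at a time. A suitable difference of positive multiples of $\hat u$ and $\hat v$ lies in the separating hyperplane, where the aggregated form is nonnegative, and this forces $B_\lambda(u,v)<0$.

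\begin{remark}
The two-point computation has classical relatives. In Lorentzian geometry, timelike vectors in the same time cone have negative inner product \cite[Chapter 5]{O}. Evaluating a form where the span of two vectors meets a hyperplane is also the device in the standard proof of Acz\'el's reversed Cauchy--Schwarz inequality \cite{A}. What we add is the use of this sign condition as the certificate that an aggregation is good.
\end{remark}

\subsection{Finitely many aggregations when every triple satisfies PDLC}

\begin{theorem}[{\cite[Theorem 2.18]{BDS}}]\label{thm:finite}
Let $m\ge2$ and $S\ne\emptyset$. Suppose that $f^h$ satisfies HHC and that $Q_i,Q_j,Q_k$ satisfy PDLC for all distinct $i,j,k\in[m]$. Then there is $\Lambda\subseteq\Omega\cap\Delta$ such that
\[
\conv(S)=\bigcap_{\lambda\in\Lambda}S_\lambda\qquad\text{and}\qquad|\Lambda|\le m^2-m .
\]
Each $\lambda\in\Lambda$ has at most two nonzero entries and satisfies $S_\lambda\ne\R^n$. For $i\ne j$, at most two members of $\Lambda$ have support exactly $\{i,j\}$, and these satisfy $\det Q_\lambda=0$.
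\end{theorem}

We prove this in Section~\ref{sec:finite}. Two ideas there come from \cite{BDS}: shrinking a support along a positive definite combination, and keeping the outermost multipliers on each edge of $\Delta$. In \cite[Section 9]{BDS} they are justified by a case analysis of connected components and by two lemmas of \cite{Y} on pencils. Polarization makes these unnecessary.

\subsection{Closed inequalities}

Let $G$ be the interior of $\overline{\conv(T)}$. Define $\Omega_T$ in the same way as $\Omega$, with $G$ in place of $\conv(S)$.

\begin{theorem}[{\cite[Theorem 2.24]{BDS}}]\label{thm:closed}
Suppose that $f^h$ satisfies HHC, that $G\ne\emptyset$, and that $Q_\lambda\ne0$ for all $\lambda\in\Delta$. Then $G=\bigcap_{\lambda\in\Omega_T}S_\lambda$.
\end{theorem}

Here a separating hyperplane may touch $T$, and the multiplier must be chosen with some care.

\begin{example}
Take the system of \cite[Example 2.23]{BDS}, namely $f_1=x_1-x_1^2$ and $f_2=\|x\|^2-1$. Then $T$ is a closed half ball together with the point $e_1$, and the hyperplane $x_1=1$ separates $e_1$ from $G$. For $\lambda=(1,0)$, the form $z^\top Q_\lambda z$ vanishes on the homogenized hyperplane $z_1=z_{n+1}$. Yet $\lambda\notin\Omega_T$, since $e_1/2\in G$ and $f_1(e_1/2)>0$.
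\end{example}

The argument in \cite[Section 10]{BDS} accepts any multiplier whose form is nonnegative on the homogenized hyperplane, so its last step fails for this choice. Our proof, in Section~\ref{sec:closed}, first moves the hyperplane off $T$ and then takes a limit.

\section{Conclusions and open questions}\label{sec:conclusion}

Theorems~\ref{thm:main}, \ref{thm:finite} and~\ref{thm:closed} all follow from separation and one inequality on pairs of feasible points. HHC serves only to produce a multiplier. The proof that this multiplier is good applies to every quadratic system.

For three inequalities satisfying PDLC and some regularity assumptions, \cite[Theorem 1.4]{BD} lowers the number of aggregations from six to four. It would be interesting to know whether the linear conditions $B_\lambda(u,v)\le0$ give an elementary proof of that bound. We also do not address \cite[Conjecture 3.1]{BDS}, which predicts that infinitely many aggregations can be necessary under HHC alone.

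\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{proof}
The inclusion $\subseteq$ is part of the definition of $\Omega$. Given $y\notin\conv(S)$, we must find $\lambda\in\Omega$ with $y\notin S_\lambda$. Since $S$ is open, so is $\conv(S)$. Separation gives a nonzero linear form $\ell$ on $\R^{n+1}$ with $\ell(\hat y)=0$ and $\ell(\hat x)>0$ for all $x\in S$. Let $H=\ker\ell$.

No $z\in H$ has $f^h(z)<0$. Otherwise we could make the last coordinate of $z$ nonzero by adding a small multiple of $\hat y$, and rescaling would give $\hat x\in H$ with $x\in S$. So the origin lies outside the open set $\{f^h(z)+p: z\in H,\ p>0\}\subseteq\R^m$, which is convex by HHC. Separation gives $\lambda\ne0$ with $\lambda^\top(f^h(z)+p)>0$ for all $z\in H$ and $p>0$. Taking $z=0$ shows that $\lambda\ge0$, and letting $p\to0$ shows that
\begin{equation}\label{eq:psd}
z^\top Q_\lambda z\ge0\qquad\text{for all }z\in H .
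\end{equation}
In particular $y\notin S_\lambda$. Also $Q_\lambda$ has at most one negative eigenvalue, because every two-dimensional subspace contains a nonzero vector of $H$.

For $u,v\in S$, put $s=\ell(\hat v)>0$ and $t=\ell(\hat u)>0$. Then $s\hat u-t\hat v\in H$, and \eqref{eq:psd} for this vector reads
\begin{equation}\label{eq:pair}
2st\,B_\lambda(u,v)\le s^2F_\lambda(u)+t^2F_\lambda(v).
\end{equation}
The right side is negative, so $B_\lambda<0$ on $S\times S$. Hence, for every convex combination $x=\sum_j\alpha_ju_j$ of points $u_j\in S$, the value
\begin{equation}\label{eq:expand}
F_\lambda(x)=\sum_{j,k}\alpha_j\alpha_k\,B_\lambda(u_j,u_k)
\end{equation}
is negative. Thus $\conv(S)\subseteq S_\lambda$ and $\lambda\in\Omega$.
\end{proof}

\section{Finitely many aggregations suffice}\label{sec:finite}

For $X\subseteq\R^n$, let
\[
\Gamma(X)=\{\lambda\in\Delta: Q_\lambda\text{ has at most one negative eigenvalue and }B_\lambda\le0\text{ on }X\times X\}.
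\]
This set is compact, since eigenvalues are continuous and $B_\lambda(u,v)$ is linear in $\lambda$. Moreover $\Gamma(S)\subseteq\Omega$: for $\lambda\in\Gamma(S)$, no term of \eqref{eq:expand} is positive, and the terms with $j=k$ and $\alpha_j>0$ are negative. We record what Section~\ref{sec:main} shows in this notation.

\begin{observation}\label{obs}
Let $S\subseteq X\subseteq T$. Let $\ell$ be a nonzero linear form on $\R^{n+1}$ with $\ell(\hat x)>0$ for all $x\in X$, and let $H=\ker\ell$.
\begin{enumerate}
\item[(a)] If HHC holds and $H$ contains a vector $\hat y$, then some $\lambda\in\Delta$ satisfies \eqref{eq:psd}.
\item[(b)] Every $\lambda\in\Delta$ that satisfies \eqref{eq:psd} belongs to $\Gamma(X)$.
\end{enumerate}
Part (a) and the eigenvalue condition in (b) are the second paragraph of that proof. The rest of (b) follows from \eqref{eq:pair}, which holds for $u,v\in X$ with a nonpositive right side.
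\end{observation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
On each edge $[e_i,e_j]$ of $\Delta$ that meets the compact set $\Gamma(S)$, select the first and the last point of $\Gamma(S)$. Let $\Lambda$ consist of the selected points $\lambda$ with $S_\lambda\ne\R^n$. Then $\Lambda\subseteq\Omega$, $|\Lambda|\le2\binom m2=m^2-m$, and the assertions about the sizes and multiplicities of supports hold.

Given $y\notin\conv(S)$, take $H$ as in Section~\ref{sec:main}. Among the $\lambda\in\Delta$ satisfying \eqref{eq:psd}, choose one with the smallest support. Suppose that the support contains three indices, and let $\theta$ be supported on them with $Q_\theta\succ0$. Since $S\ne\emptyset$, some entry of $\theta$ is negative. So there is a largest $t>0$ with $\lambda+t\theta\ge0$, and this vector has smaller support than $\lambda$. Its matrix is positive definite on $H$. It is therefore nonzero, and rescaling it into $\Delta$ contradicts the choice of $\lambda$.

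Thus $\lambda$ lies on an edge, and $\lambda\in\Gamma(S)$ by Observation~\ref{obs}(b). It is a convex combination of the points selected on that edge. Since $F_\lambda(y)\ge0$, one of them, say $\mu$, has $F_\mu(y)\ge0$. Then $\mu\in\Lambda$ and $y\notin S_\mu$, which proves the description of $\conv(S)$.

Finally, suppose that $\mu\in\Lambda$ has support of size two and $\det Q_\mu\ne0$. Fix $u\in S$ and put $\ell(z)=-\hat u^\top Q_\mu z$. The affine function $x\mapsto\ell(\hat x)=-B_\mu(u,x)$ is nonnegative on the open set $S$ and positive at $u$, so it is positive on $S$. The decomposition $\R^{n+1}=\R\hat u\oplus\ker\ell$ is $Q_\mu$-orthogonal, and $\hat u$ accounts for the only negative eigenvalue. By Sylvester's law of inertia, $Q_\mu$ is positive definite on $\ker\ell$. The same holds for all points of $\Delta$ near $\mu$, so they lie in $\Gamma(S)$ by Observation~\ref{obs}(b). Then $\mu$ is neither first nor last on its edge, a contradiction.
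\end{proof}

\section{Proof for closed inequalities}\label{sec:closed}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Given $y\notin G$, we must find $\lambda\in\Omega_T$ with $y\notin S_\lambda$. Separation gives $a\ne0$ with $a^\top(x-y)\ge0$ on $\overline G$. Since $G\ne\emptyset$, we have $\overline G=\overline{\conv(T)}\supseteq T$. For each integer $k\ge1$, put $y_k=y-a/k$, so that $a^\top(x-y_k)>0$ on $T$. Observation~\ref{obs}, with $X=T$ and $\ell(\hat x)=a^\top(x-y_k)$, gives $\lambda^{(k)}\in\Gamma(T)$ with $F_{\lambda^{(k)}}(y_k)\ge0$. By compactness, a subsequence converges to some $\lambda\in\Gamma(T)$, and $F_\lambda(y)\ge0$.

It remains to show that $F_\lambda(x)<0$ for $x\in G$. Since $B_\lambda$ is affine in each argument, $B_\lambda\le0$ on $G\times G$. Hence $z^\top Q_\lambda w\le0$ for all $z,w$ in the open cone $K=\{t\hat u:t>0,\ u\in G\}$. As $Q_\lambda\ne0$, there are $c,d\in\R^{n+1}$ with $c^\top Q_\lambda d>0$. We may scale them down so that $\hat x\pm c$ and $\hat x\pm d$ lie in $K$. Then
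\[
2F_\lambda(x)+2c^\top Q_\lambda d=(\hat x+c)^\top Q_\lambda(\hat x+d)+(\hat x-c)^\top Q_\lambda(\hat x-d)\le0,
\]
so $F_\lambda(x)<0$.
\end{proof}

\end{document}
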